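# THE MAXIMAL RECOVERABLE FOREST OF A PHYLOGENY AT LOGARITHMIC SEQUENCE LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a phylogeny on $n$ taxa can be reconstructed from $c\log n$ sites. The result holds for every constant $c$, every binary tree, and every Markov model whose transition probabilities and determinants are bounded away from zero. A forest is charged for its components and for the cuts needed to make it an accurate, edge-disjoint subforest of the model tree. Up to $o(n)$, and up to an arbitrarily small change in $c$, the least achievable charge is determined by one partition of the taxa: the maximal sets whose multivariate mutual information exceeds $1/c$. An algorithm that does not know the model attains this charge, in polynomial time for each fixed $c$. On randomly labelled taxa no method does better, even one that knows the unlabelled model. When all edges carry the same channel, we obtain the sharp constant for recovering almost all trees to within $o(n)$ tree bisections and reconnections. It is finite exactly when ancestral reconstruction is possible.

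## 1. Introduction

Sequences that are too short to determine a phylogeny may still determine a large part of it. Mossel [17] showed that $O(\log n)$ sites yield an edge-disjoint subforest containing most edges of the model tree. Daskalakis, Hill, Jaffe, Mihaescu, Mossel and Rao [7] removed the need to know bounds on the edge lengths, and posed the Maximal Subforest Problem, which asks for as few components as the input permits. Later algorithms contract short edges [9, 12] or reach deeper by estimating ancestral sequences [15]. The maximality in [7] and the optimality in [9] refer to a distorted distance matrix. They do not say how large a forest the *sequences* permit, or which taxa that forest links.

Much more is known about recovering the whole tree. Polylogarithmic length suffices for almost all trees [10]. Under various assumptions on the model, logarithmic length suffices when the edges are shorter than the Kesten–Stigum bound [16, 8, 21, 15]. Mossel, Roch and Sly [18] went beyond that bound for large symmetric alphabets, and asked whether the true boundary is the threshold for ancestral reconstruction. These results concern the order of the sequence length.

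In this paper we identify the maximal forest at sequence length $c\log n$, with the exact constant, for each individual tree under the general Markov model. The reason for the answer is simple. A set of taxa split into $r$ parts has about $n^{r-1}$ impostors, obtained by keeping one part and replacing the others with unrelated taxa. An impostor imitates the set on $k$ sites with probability about $e^{-kD}$, where $D$ is the total correlation of the parts. The set should therefore be recognizable when $D>(r-1)/c$ for every way of splitting it. We prove that the maximal such sets can be found efficiently and that essentially nothing else can be found. No ancestral sequences are estimated, and the theorems hold on both sides of the Kesten–Stigum bound.

The minimum of $D/(r-1)$ is the multivariate mutual information, which originates in [5]. The clustering that it defines is due to Chan et al. [3] and rests on the work of Narayanan [19]. Information thresholds of order $\log n$ are familiar from database alignment [6]. The closest result that we know is that of Wang and Hu [23], who show that the same quantity governs almost exact matching of several Gaussian views of independent objects with a known law. A layer-by-layer description of what is recoverable appears, for planted subgraphs, in [14]. In our setting there is a single dependent object, its law is unknown to the algorithm, and the recoverable sets may have any size.

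Our results have three restrictions. The sequence length is of order $\log n$. The edge parameters lie in a fixed compact range, which the algorithm need not know. Finally, the guarantees have an additive error $o(n)$, and, unlike [7], we charge for false assertions instead of excluding them all.

The next subsection states the main theorems. Section 2 gives the algorithm, and Section 3 proves that it is optimal. Section 4 treats the two-state symmetric model, and Section 5 treats almost all trees.

### 1.1. Definitions and notation.

Let $T$ be a rooted binary tree with leaf set $S$, where $|S|=n$. Distances in a tree count edges. Two distinct taxa are *$R$-close* if their distance in $T$ is at most $R$. A ball of radius $R$ about a taxon contains at most $2^R$ taxa, and an edge separates at most $4^R$ pairs that are $R$-close. The *span* of $A\subseteq S$ is the smallest subtree containing $A$, and $T|A$ is the induced unrooted topology. A partition is *edge-disjoint* if no two of its blocks have spans that share an edge.

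Each site evolves on an alphabet of $q\ge2$ states, with a transition matrix $M_e$ on each edge $e$. The model is *$\mu$-regular* if all root probabilities, all entries of the $M_e$, and all $|\det M_e|$ are at least $\mu>0$. The Cavender–Farris–Neyman (CFN) model has states $\pm1$, a uniform root, and symmetric mutation probabilities in $(0,1/2)$. With edge lengths in $[f,g]\subset(0,\infty)$, it is $\mu$-regular for some $\mu=\mu(f,g)$. Logarithms are natural. We observe $k$ independent sites, where
$$k=\lceil c\log n\rceil,\qquad \gamma=1/c .$$
Throughout, $q,\mu,c$ are fixed, and asymptotic statements are uniform over $\mu$-regular models.

**Definition 1** (Cost of a forest). *A forest $F$ is a partition of $S$ with an unrooted binary tree on each block. A* common subforest *of $F$ and $T$ is a refinement $\mathcal A$ of that partition which is edge-disjoint in both $F$ and $T$, and has $F|A=T|A$ for all $A\in\mathcal A$. The least size of a common subforest is $\operatorname{cost}(F)$.*

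If $F$ is accurate and edge-disjoint, its cost is its number of components, which is the objective of [7]. If $F$ is a single tree, then $\operatorname{cost}(F)-1$ is its tree bisection and reconnection (TBR) distance from $T$ [2]. Joining the components of $F$ into one tree does not increase the cost. Minimizing the cost is therefore the same problem as minimizing the TBR error.

Write $H(A)$ for the entropy of one site at the taxa of $A$, and $I(A;B)$ for mutual information. For a partition $P$ of $A$ and $t>0$, put
$$D(P)=\sum_{B\in P}H(B)-H(A),\qquad \Phi_t(P)=\sum_{B\in P}\big(H(B)-t\big),\qquad \phi_t(A)=\min_P\Phi_t(P).$$

**Definition 2.** *A nonempty set $A$ is a* $t$-cluster *if $D(P)>t(|P|-1)$ for every partition $P$ of $A$ with at least two blocks. In particular, singletons are $t$-clusters.*

**Lemma 1** ([19, 3]). *The maximal $t$-clusters contained in $A$ form a partition $P_t(A)$, and this partition minimizes $\Phi_t$.*

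*Proof.* Take a minimizer with as many blocks as possible. Its blocks are $t$-clusters, since otherwise one could be refined without increasing $\Phi_t$. Suppose a $t$-cluster $C\subseteq A$ meets exactly the blocks $B_1,\dots,B_r$, with $r\ge2$. By data processing,
$$D(\{B_1,\dots,B_r\})\ge D(\{B_1\cap C,\dots,B_r\cap C\})>t(r-1).$$
Merging these blocks would then decrease $\Phi_t$. □

For a partition $Q$ of $S$, let $\alpha(Q)$ be the least size of an edge-disjoint refinement of $Q$. Put
$$P_t=P_t(S),\qquad \alpha_t=\alpha(P_t).$$
As $t$ increases, $P_t$ becomes finer, so $\alpha_t$ is nondecreasing.

**Theorem 1** (Reconstruction). *Let $\epsilon>0$. For every sufficiently large constant $m$ there is $\eta>0$ such that the following holds for all large $n$ and every $\mu$-regular model. With probability at least $1-n^{-\eta}$, Algorithm 1 with parameter $m$ returns a forest $F$ with*
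$$\operatorname{cost}(F)\le\alpha_{\gamma+\epsilon}+\epsilon n,$$
*in which all but $n^{1-\eta}$ taxa belong to trees that have the correct topology and lie inside a block of $P_\gamma$. The running time is $O(n^{4+6c\log q}\log n)$, where only the implied constant depends on $m$.*

**Theorem 2** (Optimality). *Let $0<\epsilon<\gamma$, and label the leaves of a $\mu$-regular model uniformly at random. Let $F$ be the output of any method, which may depend on the unlabelled tree and all its parameters and may use unlimited time. With probability $1-o(1)$,*
$$\operatorname{cost}(F)\ge\alpha_{\gamma-\epsilon}-\epsilon n.$$

**Theorem 3.** *In the CFN model, $P_t$ is edge-disjoint for every $t>0$. Hence $\alpha_t=|P_t|$.*

By diagonalizing over $\mu=\epsilon=1/i$, we may let $m$ grow slowly with $n$, at a rate depending only on $q$ and $c$. This gives one polynomial-time algorithm that meets the cost bound of Theorem 1, with probability $1-o(1)$, for every $\mu$ and $\epsilon$. In particular, suppose that $\alpha_t/n\to a(t)$ along a sequence of models and that $a$ is continuous at $1/c$. Then the optimal cost is
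$$\big(a(1/c)+o(1)\big)\,n .$$
The forest of Theorem 1 has at least $|P_\gamma|-o(n)$ components. In the CFN model, under the same continuity assumption, it therefore becomes accurate and edge-disjoint after $o(n)$ cuts.

## 2. The Algorithm

We first describe the method in outline. It looks for sets of at most $m$ taxa that are clusters with respect to their empirical entropies. These sets define a graph on the taxa, nearly all of whose edges join close relatives. The graph is divided into pieces of bounded size, and a tree is built on each piece. Put
$$\tau=\frac1{2m},\qquad \rho=2m^2,\qquad \Delta=2^\rho,\qquad N=6m^2\Delta^3 .$$

**Algorithm 1** (Forest reconstruction)

```
INPUT: the sequences, γ = 1/c, and an integer m ≥ 2
Find empirical clusters of at most m taxa (Algorithm 2).
Let Γ join two taxa whenever some returned set contains both.
Divide Γ into blocks and build a tree on each (Algorithm 3).
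return the resulting forest
```

Implied constants may depend on $q,\mu,c,m$. A nonnegative random variable is *negligible* if its expectation is $O(n^{1-\eta})$ for some constant $\eta>0$.

### 2.1. Entropy along the tree.

Put $\beta(L)=(1-q\mu)^L/\mu$. The transition matrix $M$ of a directed path with $L\ge1$ edges has entries at least $\mu$. By Doeblin's coupling, its rows are within total variation distance $(1-q\mu)^L$ of each other. Hence
$$M(a,b)\le(1+\beta(L))\,M(a',b)\qquad\text{for all }a,a',b. \tag{1}$$

**Lemma 2.** *In a $\mu$-regular model the following hold.*

*(a) If an edge separates $A$ from $B$, then $I(A;B)\le\log q$. If their spans are at distance at least $L>0$, then $I(A;B)\le\beta(L/2)$.*

*(b) There is $\delta_R>0$, depending only on $R,q,\mu$, such that $I(u;v)\ge\delta_R$ for every $R$-close pair.*

*(c) Let $\hat J_{uv}$ be the empirical joint distribution matrix of $u,v$. On a quartet of diameter at most $R$, the split $uv|xy$ that maximizes $|\det\hat J_{uv}\det\hat J_{xy}|$ is correct with probability $1-e^{-\Omega_R(k)}$.*

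*Proof.* Part (a) follows from data processing and (1), since a path with at least $L$ edges contains a directed path with at least $L/2$.

For an $R$-close pair, the true joint matrix satisfies $|\det J_{uv}|\ge\mu^{q+R}$. Such matrices form a compact set containing no product distribution, which gives (b).

Part (c) is the log-det test of [22]. Let $\Pi_u$ be the diagonal matrix of the law at $u$. The matrices $G_{uv}=\Pi_u^{-1/2}J_{uv}\Pi_v^{-1/2}$ multiply along paths. For an edge directed from $u$ to $v$, the matrix $G_{uv}^{\mathsf T}G_{uv}$ is similar to a stochastic matrix with entries at least $\mu$, so $(\det G_{uv})^2\le1-q\mu$. The true product of determinants for a wrong split is thus at most $1-q\mu$ times that for the right split, and the latter is at least $\mu^{2q+2R}$. Hoeffding's inequality finishes the proof. □

The next lemma reduces large sets of taxa to sets of bounded size.

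**Lemma 3** (Chopping). *For every $m\ge1$, a nonempty set $A\subseteq S$ has a partition $A_1,\dots,A_r$ into sets of size at most $m$, with $r-1\le3|A|/m$, which separates at most $4^R(r-1)$ pairs that are $R$-close and satisfies*
$$\sum_jH(A_j)\le H(A)+(r-1)\log q,\qquad \phi_t(A)\le\sum_j\phi_t(A_j)\le\phi_t(A)+(r-1)\log q$$
*for every $t>0$.*

*Proof.* Any set of at least two leaves is split by some edge so that each side holds at least a third of it. Split in this way until all sizes are at most $m$. If any split is made, every final set has more than $m/3$ elements. This gives the bounds on $r$ and on close pairs. The entropy bound follows from Lemma 2(a), and $\phi_t(A)\le\sum_j\phi_t(A_j)$ is immediate.

For the last inequality it suffices to show that, for disjoint $U,V$,
$$\phi_t(U)+\phi_t(V)\le\phi_t(U\cup V)+I(U;V).$$
Take a minimizing partition of $U\cup V$. Let $U_i\cup V_i$ be its blocks that meet both $U$ and $V$; if there are none, we are done. Replace them by the separate sets $U_i$ and the single set $V_*=\bigcup_iV_i$. The result is a partition of $U$ together with a partition of $V$, and $\Phi_t$ has changed by
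$$H(V_*)-\sum_iH(V_i\mid U_i)-t\le H(V_*)-H(V_*\mid U)\le I(U;V).\qquad\square$$

The following two lemmas pass from entropy to close pairs, and from close pairs to forests.

**Lemma 4.** *There is $K_R$, depending only on $R,q,\mu$, such that a partition $P$ of any $A\subseteq S$ separates at most $K_RD(P)$ of the $R$-close pairs in $A$.*

*Proof.* Suppose that $w>0$ such pairs are separated. Colour the blocks with two colours so that at least $w/2$ of these pairs have both colours. If $A_1,A_2$ are the colour classes, then $D(P)\ge I(A_1;A_2)$.

Choose an integer $L$ with $\beta(L/4)\le\delta_R/4$. Greedily select $s\ge w/2^{L+3R+1}$ of the pairs $(u_i,v_i)\in A_1\times A_2$, with the $u_i$ more than $L+2R$ apart. The $v_i$ are then more than $L$ apart. Write $U=\{u_i\}$ and $V=\{v_i\}$.

In a set of at least two leaves that are more than $L$ apart, some leaf is more than $L/2$ from the span of the others: take a cherry of the induced tree and its longer pendant path. Removing such leaves one at a time, Lemma 2(a) gives $H(U)\ge\sum_iH(u_i)-s\delta_R/4$, and likewise for $V$. Since $H(U\cup V)\le\sum_iH(u_i,v_i)$,
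$$D(P)\ge I(U;V)\ge\sum_iI(u_i;v_i)-s\delta_R/2\ge s\delta_R/2.\qquad\square$$

**Lemma 5.** *Let $\mathcal A$ be a common subforest of $F$ and $T$, and let $Q$ be a partition of $S$. Let $w$ count the pairs that lie in one block of $\mathcal A$, are within distance $R$ in both $F$ and $T$, and are separated by $Q$. Then*
$$\alpha(Q)\le|\mathcal A|+8n/R+w.$$

*Proof.* For each $A\in\mathcal A$ with $|A|\ge2$, weight each edge of $T|A=F|A$ by the sum of the lengths of the corresponding paths in $T$ and $F$. By edge-disjointness, the total weight over all blocks is at most $4n$. Root each $T|A$ at the midpoint of an edge.

Set $\lambda(v)=v$ at a leaf. At an internal vertex $x$, name the children $x_1,x_2$ so that $\lambda(x_1)$ is at least as near to $x$, in weight, as $\lambda(x_2)$. Set $\lambda(x)=\lambda(x_1)$, and associate with $x$ the pair $\{\lambda(x_1),\lambda(x_2)\}$. The weighted distance of this pair is at most twice the weight of the path from $x$ to $\lambda(x_2)$. These paths are edge-disjoint as $x$ varies. Hence at most $8n/R$ associated pairs have weighted distance greater than $R$.

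Delete the edge $xx_2$ whenever $Q$ separates the pair associated with $x$. There are at most $8n/R+w$ deletions. Along every remaining edge, $\lambda$ stays in one block of $Q$. The leaf sets of the components, together with the singletons of $\mathcal A$, thus form an edge-disjoint refinement of $Q$. □

### 2.2. A reliability criterion for sets of taxa.

A hat denotes a quantity computed from the empirical distribution of the $k$ sites. An *empirical $t$-cluster* is defined as in Definition 2, using $\hat D$. The *deficiency* of a nonempty set $A$ is
$$\operatorname{def}(A)=\max_P\big\{\gamma(|P|-1)-D(P)\big\}=H(A)-\gamma-\phi_\gamma(A)\ge0, \tag{2}$$
where $P$ ranges over all partitions of $A$.

**Lemma 6.** *Let $m$ be large enough that $2m\beta(m)\le\tau/2$. Among nonempty sets of at most $m$ taxa:*

*(a) the expected number with $\widehat{\operatorname{def}}(A)\le s$ is $O(ne^{k(s+\tau)})$, uniformly in $s\ge0$;*

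*(b) the number of empirical $(\gamma+1/m)$-clusters of diameter greater than $\rho$ is negligible.*

*Proof.* Root the span of $A$ at its highest vertex. It consists of fewer than $2m$ directed paths between consecutive branch points and leaves. Remove those paths that have more than $m$ edges, and let $G(A)$ be the resulting partition of $A$. Its blocks have diameter at most $\rho$. Consequently there are $O(n^r)$ sets $A$ with $|G(A)|=r$.

On each removed path, replace every row of the transition matrix by its first row. This gives a law $\nu$ on the states of $A$ under which the blocks of $G(A)$ are independent. By (1), the true law is pointwise at most $e^{\tau/2}\nu$. Every empirical law $\hat p$ satisfies $\mathrm{KL}(\hat p\,\|\,\nu)\ge\hat D(G(A))$.

There are at most $(k+1)^{q^m}$ empirical laws, and under $\nu$ each occurs with probability at most $e^{-k\,\mathrm{KL}(\hat p\|\nu)}$ [4, Ch. 11]. Thus, for large $n$ and every real $z$,
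$$\mathbb P\big[\hat D(G(A))\ge z\big]\le e^{k\tau/2}(k+1)^{q^m}e^{-kz}\le e^{-k(z-\tau)} .$$

Recall that $e^{k\gamma}\ge n$. For (a), take $z=\gamma(r-1)-s$ and sum over $r\le m$. For (b), a set of diameter greater than $\rho$ has $r\ge2$. Taking $z=(\gamma+2\tau)(r-1)$ bounds the expected number by $O(ne^{-k\tau})$. □

Trying all sets would take time $n^m$. The next procedure avoids this by assembling clusters from parts of bounded deficiency. These parts need not themselves be clusters.

**Algorithm 2** (Cluster search)

```
Let V be the list of all singletons.
for j = 2 to m do
  for all disjoint A, B in V with |A| + |B| = j do
    if A ∪ B is not in V and has empirical deficiency at most 2 log q then
      add A ∪ B to V
    if |V| > n^2 q^(3k) then abort and return the empty list
return the members of V that are empirical (γ + 1/m)-clusters
```

**Lemma 7.** *Let $m$ be as in Lemma 6. Algorithm 2 aborts with probability $O(1/n)$. If it is run without the abort rule, then:*

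*(a) any fixed $(\gamma+2/m)$-cluster of size at most $m$ is returned with probability $1-e^{-\Omega(k)}$;*

*(b) all but a negligible number of the returned sets are $\gamma$-clusters of diameter at most $\rho$.*

*Proof.* By Lemma 6(a), the expected number of sets that pass the deficiency test is $O(nq^{3k})$. Markov's inequality bounds the probability of aborting.

Call a set of size at most $m$ *typical* if all its subsets have empirical entropy within $1/(2m^2)$ of the true entropy. By Hoeffding's inequality and the uniform continuity of entropy, a fixed set is typical with probability $1-e^{-\Omega(k)}$. For every partition of a subset of a typical set, $|\hat D-D|\le1/m$.

For (a), let $B$ be a typical $(\gamma+2/m)$-cluster. It is then an empirical $(\gamma+1/m)$-cluster, so we need only show that it enters the list. Consider the nonempty sets $A$ consisting of the taxa of $B$ below some vertex of $T$. If $A\ne B$ and $P$ partitions $A$, then
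$$D(P)+I(A;B\setminus A)=D\big(P\cup\{B\setminus A\}\big)>\gamma|P|.$$
Lemma 2(a) gives $\operatorname{def}(A)\le\log q$. Also $\operatorname{def}(B)=0$. All these sets therefore pass the empirical test. Each of them, other than a singleton, is the disjoint union of two smaller ones. By induction they all enter the list.

For (b), Lemma 6(b) handles sets of diameter greater than $\rho$. There are only $O(n)$ other sets, so a negligible number of them are atypical. A typical empirical $(\gamma+1/m)$-cluster is a $\gamma$-cluster. □

### 2.3. Local tree reconstruction.

We divide $\Gamma$ by repeatedly removing small sets with small boundary, a device used for hyperfinite graphs in [13].

**Algorithm 3** (Blocks and their trees)

```
Delete all edges of Γ that meet a vertex of degree greater than Δ.
U := S
while U contains a set A that induces a connected subgraph,
      with 1 ≤ |A| ≤ N and at most |A|/m edges to U \ A do
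  make A a block; U := U \ A
Make each remaining taxon a block.
for each block do
  resolve its quartets by the test of Lemma 2(c)
  take the binary tree displaying them, or any binary tree if there is none
```

Call an edge of $\Gamma$ *bad* if its ends are more than $\rho$ apart in $T$ or lie in different blocks of $P_\gamma$.

**Lemma 8.** *If the input graph has $b$ bad edges, the blocks of Algorithm 3 separate the ends of at most $2n/m+O(b)$ of its edges.*

*Proof.* A vertex of degree greater than $\Delta$ meets a bad edge, and every vertex meets at most $\Delta$ edges that are not bad. The first step therefore deletes at most $b+2b\Delta$ edges. The loop cuts at most $n/m$ edges.

Let $U$ be the set left when the loop ends. Chop $S$ by Lemma 3 into sets $S_j$ of size at most $N$. At most $3n\Delta^2/N+b$ edges join different $S_j$. Each connected component $A$ of the subgraph on $U\cap S_j$ fails the loop's test. It thus has more than $|A|/m$ edges to $U\setminus A$, all of which leave $S_j$. Summing over components gives
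$$|U|/m\le2\big(3n\Delta^2/N+b\big).$$
Hence $U$ contains at most $\Delta|U|\le n/m+2m\Delta b$ edges. □

*Proof of Theorem 1.* We may ignore the abort rule, at a loss of $O(1/n)$ in probability. Let $Q$ be the partition into blocks. By Lemma 7(b), the number of bad edges is negligible.

A block containing no bad edge lies in a block of $P_\gamma$ and has diameter at most $N\rho$. There are $O(n)$ quartets of diameter at most $N\rho$, and by Lemma 2(c) a negligible number are resolved wrongly. Blocks have at most $N$ taxa. So the number $Y$ of taxa whose block contains a bad edge or carries a wrong tree is negligible. Take a smallest edge-disjoint refinement of $Q$, and turn these $Y$ taxa into singletons. The result is a common subforest of $F$ and $T$, and thus
$$\operatorname{cost}(F)\le\alpha(Q)+Y. \tag{3}$$

We now compare $Q$ with $P_{\gamma+\epsilon}$. Put $t=\gamma+\epsilon/2$ and $R=\lceil32/\epsilon\rceil$, and assume $m\ge4/\epsilon$. For each $B\in P_{\gamma+\epsilon}$, chop $B$ into sets $B_j$ of size at most $m$, and let $Q_B=\bigcup_jP_t(B_j)$. Using that $B$ is a $(\gamma+\epsilon)$-cluster, then Lemma 3 and $\phi_t(B)\le H(B)-t$, we obtain
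$$(\gamma+\epsilon)(|Q_B|-1)\le D(Q_B)\le t(|Q_B|-1)+\frac{3|B|\log q}{m}.$$
It follows that $D(Q_B)\le6(\gamma+\epsilon)|B|\log q/(\epsilon m)$. Lemma 4 now bounds the number of $R$-close pairs in $B$ that $Q_B$ separates.

The blocks of the partitions $Q_B$ are fixed $(\gamma+2/m)$-clusters of size at most $m$. By Lemma 7(a), all but a negligible number of the pairs inside them are edges of $\Gamma$. By Lemma 8, the number of $R$-close pairs that lie in one block of $P_{\gamma+\epsilon}$ and are separated by $Q$ is therefore at most
$$\Big(\frac{6K_R(\gamma+\epsilon)\log q}{\epsilon}+2\Big)\frac nm+Y',$$
with $Y'$ negligible. Since $K_R$ does not depend on $m$, the first term is at most $\epsilon n/4$ for large $m$.

Apply Lemma 5, taking $T$ itself as the forest and a smallest edge-disjoint refinement of $P_{\gamma+\epsilon}$ as $\mathcal A$. Together with (3), this gives
$$\operatorname{cost}(F)\le\alpha_{\gamma+\epsilon}+\epsilon n/2+Y+Y'.$$
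Markov's inequality yields the asserted probability for a small enough $\eta$. The running time is bounded below. □

### 2.4. Time complexity.

The list in Algorithm 2 has $O(n^2q^{3k})$ members. Processing a pair of members takes $O(k)$ operations, and $q^k=O(n^{c\log q})$. The search thus takes $O(n^{4+6c\log q}\log n)$ time. A graph of maximum degree $\Delta$ has $O(n)$ connected sets of size at most $N$, so Algorithm 3 takes $O(n^2+nk)$ time.

## 3. No method builds more

Let $\pi:S\to\{1,\dots,n\}$ be a uniformly random labelling. A method sees the array $Z$ whose row $\pi(v)$ is the sequence of length $k$ at $v$. We compute the entropy of $Z$, and then show that a method which links too many taxa would compress a slightly longer array below its entropy. Comparing entropies at two nearby amounts of data is in the spirit of the area theorems of coding theory [20].

**Theorem 4.** *In every $\mu$-regular model,*
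$$H(Z)=n\log n+k\,\phi_\gamma(S)+o(n\log n). \tag{4}$$
*Moreover, fix $C$, $R$ and $0<\gamma'<\gamma$. Any list $\mathcal L(Z)$ of at most $Cn$ pairs of labels contains, in expectation, only $o(n)$ pairs that are $R$-close and separated by $P_{\gamma'}$. The bound is uniform over all ways of choosing the list.*

*Proof.* Fix a large $m$, and chop $S$ into sets $S_1,\dots,S_r$ of size at most $m$.

*The lower bound in (4).* Since $H(Z\mid\pi)=kH(S)$,
$$H(Z)=kH(S)+\log n!-H(\pi\mid Z).$$
Let $\mathcal N_j$ be the family of nonempty label sets of size at most $m$ whose empirical deficiency is at most $\operatorname{def}(S_j)+\tau$. It is determined by $Z$, and it contains the set $\pi(S_j)$ with probability $1-o(1)$. We describe $\pi(S_j)$ by its position in $\mathcal N_j$ when possible, and by its labels otherwise. Jensen's inequality, Lemma 6(a) and (2) give
$$\begin{aligned}
H(\pi(S_j)\mid Z)&\le\log2+\log\big(1+\mathbb E|\mathcal N_j|\big)+o(1)\,m\log n\\
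&\le\log n+k\big(\operatorname{def}(S_j)+2\tau\big)+o(\log n)\\
&\le k\big(H(S_j)-\phi_\gamma(S_j)+2\tau\big)+o(\log n).
\end{aligned}$$
The orders within the sets $S_j$ have total entropy at most $r\log m!=O(n)$. Summing over $j$ and using Lemma 3,
$$H(\pi\mid Z)\le k\big(H(S)-\phi_\gamma(S)\big)+kr(\log q+1)+o(n\log n).$$
Since $r\le1+3n/m$ and $m$ is arbitrary, the lower bound follows.

*A code for a longer array.* Put $k'=\lceil(\log n)/\gamma'\rceil$, and extend $Z$ by fresh sites to an array $Z'$ with $k'$ columns. Let $Q=\bigcup_jP_{\gamma'}(S_j)$. Its blocks are $\gamma'$-clusters, so it refines $P_{\gamma'}$. By Lemma 3,
$$\Phi_{\gamma'}(Q)\le\phi_{\gamma'}(S)+3n\log q/m. \tag{5}$$

Let $W$ be the set of $R$-close pairs that lie in one $S_j$, are separated by $Q$, and have their labels in $\mathcal L(Z)$. Let $Q'$ be obtained by merging blocks of $Q$ along the pairs of $W$. Its blocks still have size at most $m$. Lemma 4, applied within each block of $Q'$, gives
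$$\sum_{B\in Q'}H(B)\le\sum_{B\in Q}H(B)-|W|/K_R. \tag{6}$$

An array with at most $m$ rows and $\ell$ columns can be encoded by its empirical law and its index among the arrays with that law. This takes at most $\ell\hat H+O(\log(\ell+1))$ nats [4, Ch. 11]. For independent sites, $\mathbb E\hat H\le H$ by concavity. Encode $Z'$ in four steps.

1. Give the unordered partition $\pi(Q)$ of the labels. There are at most $2^nn^{n-|Q|}$ possibilities.
2. Encode the first $k$ columns of each of its blocks. The decoder now knows $Z$, and hence $\mathcal L(Z)$.
3. Use at most $Cn$ bits to mark the members of $\mathcal L(Z)$ that come from $W$. The decoder now knows $\pi(Q')$.
4. Encode the last $k'-k$ columns of each block of $\pi(Q')$.

The partition $Q'$ depends only on $(\pi,Z)$, and the fresh sites on $T$ are independent of $(\pi,Z)$. The expected length of step 4 is therefore at most $(k'-k)\,\mathbb E\sum_{B\in Q'}H(B)+O(n\log k)$. Entropy is at most expected code length. Using (6), then $k'\gamma'=\log n+O(1)$ and (5), we find
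$$\begin{aligned}
H(Z')&\le(n-|Q|)\log n+k'\sum_{B\in Q}H(B)-\frac{k'-k}{K_R}\,\mathbb E|W|+o(n\log n)\\
&\le n\log n+k'\phi_{\gamma'}(S)+\frac{3k'n\log q}{m}-\frac{k'-k}{K_R}\,\mathbb E|W|+o(n\log n).
\end{aligned} \tag{7}$$
Steps 1 and 2 alone, with $\gamma$ in place of $\gamma'$ and $m$ arbitrary, prove the upper bound in (4).

*The list.* Compare (7) with the lower bound in (4) for $Z'$. Since $k'/(k'-k)\to\gamma/(\gamma-\gamma')$,
$$\mathbb E|W|\le\frac{3K_R\gamma\log q}{\gamma-\gamma'}\cdot\frac nm+o(n).$$
Every pair counted in the theorem either belongs to $W$ or is one of at most $3\cdot4^Rn/m$ close pairs that join different $S_j$. Letting $n\to\infty$ and then $m\to\infty$ completes the proof. □

*Proof of Theorem 2.* By conditioning on its random choices, we may assume that the method is deterministic. Put $R=\lceil16/\epsilon\rceil$, and let $\mathcal L(Z)$ consist of the pairs within distance $R$ in $F$. There are at most $2^Rn$ of them. Apply Lemma 5 to a smallest common subforest of $F$ and $T$, with $Q=P_{\gamma-\epsilon}$. It gives
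$$\alpha_{\gamma-\epsilon}\le\operatorname{cost}(F)+\epsilon n/2+w.$$
Theorem 4 shows that $\mathbb Ew=o(n)$, and Markov's inequality finishes the proof. □

## 4. Edge-disjointness in the two-state model

The definition of $P_t$ makes no reference to edges. We now show that in the CFN model two of its blocks never share one. In this section information is measured in bits, which only rescales $t$.

Let $\sigma$ be a uniform sign. An observation $Y$ of $\sigma$ is *symmetric* if some involution of its values exchanges its two conditional laws. The states of any set of taxa form a symmetric observation of the state at any vertex. Put
$$C(Y)=I(\sigma;Y),\qquad \xi=\mathbb E[\sigma\mid Y],\qquad a_j=\mathbb E\,\xi^{2j},\qquad w_j=\frac1{2j(2j-1)\log2}.$$
The weights $w_j$, $j\ge1$, sum to one.

Let $Y'$ be a second symmetric observation, independent of $Y$ given $\sigma$. Their joint law has density $1+\xi\xi'$ with respect to the product of their marginals. Expanding the even part of $(1+z)\log_2(1+z)$ gives the standard identities
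$$C(Y)=\sum_jw_ja_j,\qquad I(Y;Y')=\sum_jw_ja_ja_j',\qquad C(Y,Y')=C(Y)+C(Y')-I(Y;Y'). \tag{8}$$

*Proof of Theorem 3.* Suppose that distinct blocks $B_1,B_2$ of $P_t$ share an edge, and let $\sigma$ be the state at one end of it. That end is an internal vertex. The edge splits each $B_i$ into two parts that are independent given $\sigma$. Their mutual information exceeds $t$, since $B_i$ is a $t$-cluster. Lemma 9 below gives $C(B_i)>\sqrt t$, and Lemma 10 then gives $I(B_1;B_2)>t$. Merging the two blocks would decrease $\Phi_t$, contrary to Lemma 1. □

**Lemma 9.** *If $Y,Y'$ are symmetric and independent given $\sigma$, then $C(Y,Y')^2\ge I(Y;Y')$.*

*Proof.* Put $z_j=\sqrt{a_ja_j'}$ and $z=z_1$. By Jensen's inequality and $|\xi|,|\xi'|\le1$, we have $z^j\le z_j\le z$. Writing $C=C(Y,Y')$ and $I=I(Y;Y')$, (8) gives
$$I=\sum_jw_jz_j^2\le z^2,\qquad C\ge\sum_jw_j(2z_j-z_j^2).$$

If $z\le3/4$, the first two terms give $C\ge z\,[w_1(2-z)+w_2z(2-z^2)]$. The bracket is concave on $[0,3/4]$ and exceeds $1.03$ at both ends. Thus $C\ge z\ge\sqrt I$.

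The case $z=1$ is trivial, so let $0<y=1-z<1/4$. We have
$$(2C-I-1)\log2\ge\sum_j\frac{(1-z_j)(3z_j-1)}{2j(2j-1)}.$$
The first term is $y(2-3y)/2\ge5y/8$. Every numerator is at least $-1$. Since $z_j\ge1-jy$, a term can be negative only if $j>2/(3y)$. Using $2j(2j-1)\ge4j(j-1)$, the negative terms have total magnitude at most
$$\frac1{4\,(2/(3y)-1)}\le\frac{3y}5<\frac{5y}8 .$$
Hence $C\ge(1+I)/2\ge\sqrt I$. □

**Lemma 10.** *In the CFN model, let $\sigma$ be the state at an internal vertex. Any disjoint sets of taxa $B_1,B_2$ satisfy $I(B_1;B_2)\ge C(B_1)C(B_2)$.*

*Proof.* Root the tree at that vertex, as reversibility allows. Let $Y_1,Y_2$ be the states of $B_1,B_2$ in two runs of the process that are independent given $\sigma$. We claim that the states of $B_1\cup B_2$ in a single run can be simulated from $(Y_1,Y_2)$ without knowing $\sigma$. The argument adapts the edge-splitting construction of Evans, Kenyon, Peres and Schulman [11].

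By induction from the leaves, it suffices to prove the following. Two symmetric observations made through one shared edge, conditionally independent given its lower end, can be simulated from the same observations made through two independent copies of that edge.

A symmetric observation is equivalent to revealing a reliability in $[0,1]$, independent of the input, together with the input multiplied by a random sign whose mean is that reliability. Condition on the two reliabilities, say $\theta_1\ge\theta_2$, and let $\theta<1$ be the correlation along the edge. Let $y_1,y_2$ be the signs observed through independent copies. Keep $y_1$. Keep $y_2$ with probability
$$p=\frac{1-\theta_1^2}{1-\theta^2\theta_1^2},$$
and otherwise replace it by $y_1$ times an independent sign of mean $\theta_2/\theta_1$. (If $\theta_1=0$, then $p=1$.) Given the input $s$, the resulting signs have means $s\theta\theta_1$ and $s\theta\theta_2$. Their product has mean
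$$p\,\theta^2\theta_1\theta_2+(1-p)\,\theta_2/\theta_1=\theta_1\theta_2 .$$
These three moments determine the law, and they are those of a shared edge. This proves the claim.

Using $I(B_1;B_2\mid\sigma)\ge0$, the claim, and (8), we obtain
$$I(B_1;B_2)\ge C(B_1)+C(B_2)-C(B_1\cup B_2)\ge C(Y_1)+C(Y_2)-C(Y_1,Y_2)=I(Y_1;Y_2).$$
Both moment sequences in (8) are nonincreasing in $j$. Chebyshev's sum inequality therefore gives $I(Y_1;Y_2)\ge C(Y_1)C(Y_2)$. □

## 5. Log-length sequences and almost all trees

Suppose that every edge carries the same nonsingular matrix $M$ with positive entries, and that the root law is stationary. No symmetry or reversibility is assumed. Let $I_h$ be the mutual information between the two halves of the leaf set of the complete binary tree of height $h+1$. By data processing, $I_h$ is nonincreasing; call its limit $I_\infty$. *Ancestral reconstruction is possible* if the mutual information between the root and the leaves of the complete binary tree stays bounded away from zero as the height grows.

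**Theorem 5.** *Under these assumptions, the following hold. The statements about reconstruction hold with probability $1-o(1)$, and the lower bounds refer to uniformly random labels.*

*(a) If $cI_\infty>1$, every binary tree can be reconstructed in polynomial time to within TBR distance $o(n)$.*

*(b) If $cI_\infty<1$, and $T$ is complete, uniformly random, or drawn from the Yule model, every method has TBR error $\Omega(n)$.*

*(c) $I_\infty>0$ if and only if ancestral reconstruction is possible.*

*(d) If $T$ is complete and $I_h<1/c<I_{h-1}$, where $I_{-1}=\infty$, the optimal cost is $(2^{-h}+o(1))n$.*

*Proof.* A *clade* is the set of taxa below a vertex. We use the following consequence of Lemma 1. If disjoint sets $A$ and $B$ each lie in a single block of $P_t$, and $I(A;B)>t$, then they lie in the same block.

(a) Let $A,B$ be the clades of the two children of a vertex. By continuing the process independently below each taxon, we can simulate from $A$ and $B$, separately, the two halves of a sufficiently tall complete tree. Hence $I(A;B)\ge I_\infty$. Induction from the leaves gives $P_t=\{S\}$ for $t<I_\infty$. Now apply Theorem 1 with slowly growing $m$, and join the components.

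(b) Choose $t$ and $h$ with $I_h<t<\gamma$. Then choose $j$ with $2^j(t-I_h)\ge\log q+1$. Let $s$ be the number of clades whose subtree is complete of height $h+j$. In all three cases $s=\Omega(n)$ with probability $1-o(1)$, since in the two random models every fixed shape occurs as a clade with positive limiting frequency [1].

Split off these $s$ clades, and divide each into its $2^j$ clades of height $h$. Each split of the first kind increases the sum of the entropies by at most $\log q$, and each split of the second kind by at most $I_h$. Therefore
$$H(S)-t|P_t|\le\phi_t(S)\le H(S)+s\log q-s2^j(t-I_h)\le H(S)-s.$$
So $\alpha_t\ge|P_t|\ge s/t$, and Theorem 2 applies with a small enough $\epsilon$.

(c) Let $\sigma$ be the root state, and let $Y,Y'$ be the states of the two halves. They are independent and identically distributed given $\sigma$. Since $I_h\le I(\sigma;Y)$, impossibility of reconstruction implies $I_\infty=0$.

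If reconstruction is possible, then $I(\sigma;Y)\ge\frac12I(\sigma;Y,Y')$ is bounded below. As $\sigma$ takes finitely many values, there are events $E_h$ such that $\mathbb P[Y\in E_h\mid\sigma]$ differs by at least a fixed constant between two root states. Thus
$$\operatorname{Cov}\big(\mathbf 1_{Y\in E_h},\mathbf 1_{Y'\in E_h}\big)=\operatorname{Var}\,\mathbb P[Y\in E_h\mid\sigma]$$
is bounded below, and Pinsker's inequality gives $I_\infty>0$.

(d) Let $I_h<t<I_{h-1}$. By induction, each clade of height $h$ lies in one block of $P_t$. A union of $r\ge2$ such clades can be divided into them by $r-1$ splits at its branch points, working from the top. Each split separates subsets of the two halves of a clade of height greater than $h$. This partition therefore has $D\le(r-1)I_h$, and the union is not a $t$-cluster. So $P_t$ consists of the clades of height $h$, and $\alpha_t=n/2^h$. Theorems 1 and 2 give the claim. □

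Parts (a)–(c) settle the question of [18] for a fixed channel and error $o(n)$, with the exact constant $1/I_\infty$. They do not address exact recovery.

On complete trees, the forest grows by whole levels as $c$ increases. On other shapes it can appear all at once. Consider a CFN caterpillar with correlation $\theta$ on each edge, except for $\theta^2$ on the last pendant edge. Its leaf states $X_1,\dots,X_n$ form a stationary process. Let $\bar h$ be its entropy rate, and put $t_*=H(X_1)-\bar h$. By the chain rule, every nonempty set $B$ has
$$H(B)\ge t_*+|B|\,\bar h.$$
For $t\ge t_*$, the partition of $B$ into singletons has $D\le t(|B|-1)$, so $|P_t|=n$. For $t<t_*$,
$$n\bar h+(t_*-t)|P_t|\le\phi_t(S)\le H(S)=n\bar h+o(n),$$
so $|P_t|=o(n)$. By Theorems 1–3, the optimal cost falls from $n-o(n)$ to $o(n)$ at $c=1/t_*$.

Here $\mathbb EX_1X_3=\theta^4$, whereas $\mathbb EX_1X_2\cdot\mathbb EX_2X_3=\theta^6$. So $X_1$ and $X_3$ are dependent given $X_2$, and
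$$t_*\ge I(X_3;X_1,X_2)>I(X_3;X_2).$$
The last quantity is the largest mutual information between two taxa. There is thus a range of $c$ in which no pair of taxa is a $\gamma$-cluster, and yet Algorithm 1 recovers the tree to within TBR distance $o(n)$.
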